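# Running aground: A three-quarters law for log-Gaussian Cox processes with rough coastlines

Claude

*Autonomous unpublished manuscript*

## Summary

This paper finds the sharp isoperimetric threshold for off-grid inference on log-Gaussian Cox processes. We treat the standard stochastic partial differential equation model, with $\alpha=2$, Neumann boundary conditions and hyperparameters in a compact set. Suppose that the window is exhausted by inscribed polygons in which every bay of area $a$ has a mouth at least a fixed multiple of $a^\theta$ long. If $\theta<3/4$, the posterior distribution of Simpson et al. (2016) converges under any shape-regular mesh refinement, however rough the coast and however many the islands. At $\theta=3/4$ this fails. We construct a Jordan domain on which the model generates infinitely many points and on which, for any data and sufficiently fine meshes, the posterior mean intensity tends to zero at every location. Below the threshold, for finitely many islands and given a conformal map of the window, we construct a sparse approximation with an algebraic rate. When $\theta=1/2$, which allows fractal coasts of any dimension below two, its error with $n$ nodes is $O\{n^{-1/2}(\log n)^{3/2}\}$. No $n$-dimensional approximation can improve on $n^{-1/2}$.

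## 1. Introduction

Sightings of whales, catches of fish and records of extreme waves are point patterns whose observation window is bounded by a coast. Unlike the edge of a forest plot, a coast reveals new inlets and islands each time the map is refined. The analyst must choose a resolution, and needs to know that the conclusions will settle down as more detail is included.

Simpson et al. (2016) made such analyses practical. They combined the finite element Matérn field of Lindgren et al. (2011) with a quadrature rule for the likelihood, and fitted a log-Gaussian Cox process over the world's oceans. They saw the variance rise in gulfs and enclosed seas, and asked for a study of the statistical effect of the boundary. Their convergence theorem for this field does not reach that example, since it concerns a convex polygon, a quasi-uniform mesh and fixed hyperparameters.

Later theory covers fractional operators (Cox & Kirchner, 2020), large samples (Sanz-Alonso & Yang, 2022), mass lumping (Almeida-Sousa et al., 2026) and Cox processes on networks (Bolin et al., 2025). Other authors have proposed different boundary models (Daon & Stadler, 2018; Bakka et al., 2019; Gilbert & Datta, 2024). As far as we know, no result says whether the Neumann model defines a point process on a window with a rough coast, or whether the computed posterior has a limit as the coast is resolved.

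Our first aim is to settle both questions in terms of one geometric exponent, which compares the mouth of a bay with its area. Below the value $3/4$, the model exists and the whole approximation converges. At $3/4$, inlets too small to see on a map can drive the fitted intensity to zero throughout the open sea. Our second aim is to remove the cost of a rough coast. After a conformal change of coordinates, a window with a fractal coast and finitely many islands can be analysed at the rate available on a square, up to a logarithm, provided that the exponent is $1/2$.

Several of our tools are classical. Isoperimetric bounds for the continuous Neumann problem are due to Maz'ya (1969, 2011), and Theorem 1(i) is essentially his estimate. We also use the truncation argument of Boccardo & Gallouët (1989) and the hole-filling argument of Widman (1971). Combs are familiar counterexamples in spectral theory (Hempel et al., 1991). Banjai (2007) used conformal maps to compute eigenvalues of fractal drums, and refinement according to mass goes back to Birman & Solomyak (1967). The new ingredients are a variance bound on meshes with no maximum principle, the collapse of the posterior at the critical exponent, and the conformal mesh with its error bound. All proofs are in the Appendix.

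## 2. Log-Gaussian Cox processes on an arbitrary ocean

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected. Area is measured by $d\mu=\rho(s)\,ds$, where $\rho$ is smooth and positive on the plane. We write $|E|=\mu(E)$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A flat window has $\rho=1$. An ocean on the sphere takes this form under stereographic projection from an inland point, because the Dirichlet integral $\mathcal E(u,v)=\int\nabla u\cdot\nabla v\,ds$ is conformally invariant. We write $\|\nabla u\|^2=\mathcal E(u,u)$.

For $f\in L^2(\mu)$, let $u=Gf\in H^1(\Omega)$ solve
$$
\kappa^2\langle u,v\rangle+\mathcal E(u,v)=\langle f,v\rangle,\qquad v\in H^1(\Omega).\tag{1}
$$
Then $L=G^{-1}$ is $\kappa^2-\Delta$ with Neumann conditions. The operator $G$ preserves positivity, and $G1=\kappa^{-2}$. By interior regularity, $Gf(s)=\langle G_s,f\rangle$, where $s\mapsto G_s\in L^2(\mu)$ is locally Hölder continuous. If $W$ is white noise, the solution of $\tau LZ=W$ is
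$$
Z(s)=\tau^{-1}W(G_s).
$$
This field is continuous inside any domain, but nothing so far controls it near the coast.

The intensity is $\lambda=\exp(\beta+Z)$, with total $\Lambda=\int_\Omega\lambda\,d\mu$. A pattern $Y=\{s_1,\ldots,s_N\}\subset\Omega$ has likelihood proportional to $\ell=e^{-\Lambda}\prod_i\lambda(s_i)$. The hyperparameter $\xi=(\beta,\kappa,\tau)$ has an arbitrary prior on a compact set $\Xi\subset\mathbb R\times(0,\infty)^2$.

The off-grid method uses a conforming triangulation of a polygon $\Omega_h\subset\Omega$. Polygons are connected and Lipschitz, and may have holes. Let $\phi_j$ be the piecewise linear basis function at node $x_j$, let $V_j$ be the region where $\phi_j$ is the largest basis function, and put $a_j=|V_j|$. With $\mathsf M=\operatorname{diag}(a_j)$ and $\mathsf K_{ij}=\mathcal E(\phi_i,\phi_j)$, the approximation is
$$
\tau(\kappa^2\mathsf M+\mathsf K)z\sim N(0,\mathsf M),\qquad Z_h=\sum_jz_j\phi_j,\qquad \Lambda_h=\sum_ja_je^{\beta+z_j}.\tag{2}
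$$
Its likelihood is $\ell_h=e^{-\Lambda_h}\prod_i\lambda_h(s_i)$, where $\lambda_h=\exp(\beta+Z_h)$. We set $Z_h=0$ outside $\Omega_h$.

We measure the error by
$$
e_h=\sup_H\big|E\{H(\xi,Z)\mid Y\}-E_h\{H(\xi,Z_h)\mid Y\}\big|.
$$
Here $E_h$ refers to the approximate posterior, and $H$ ranges over measurable functions with $|H(\xi,0)|\le1$ and $|H(\xi,z)-H(\xi,z')|\le\|z-z'\|$. Thus $e_h$ bounds both the total variation error for the hyperparameters and the Wasserstein error for the field. It includes the errors due to the polygon, the finite elements, the diagonal mass matrix and the quadrature.

## 3. Convergence depends on the mouths of the bays

For a set $E$ in a domain $U$, let $P(E)$ be its perimeter relative to $U$, that is, the length of the part of its boundary that lies in water. If $E$ is a bay, $P(E)$ is the length of its mouth. We consider the condition
$$
P(E)\ge A\min(|E|,|U\setminus E|)^\theta\quad\text{for all }E\subset U\text{ of finite perimeter},\tag{3}
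$$
where $A>0$ and $\theta\ge1/2$. It becomes weaker as $\theta$ increases. It does not restrict the length of the coast or the number of islands.

Call a sequence of meshes on polygons $\Omega_k\subset\Omega$ *admissible* if each compact subset of $\Omega$ lies in $\Omega_k$ for all large $k$, the longest edge tends to zero, and the angles are bounded below by a positive constant. The meshes may be strongly graded and need not be Delaunay. We index the quantities in (2) by $k$.

**Theorem 1.** *Let $1/2\le\theta<3/4$.*

*(i) If $\Omega$ satisfies (3), then $\operatorname{var}Z(s)$ is bounded over $\Omega\times\Xi$. In particular, the expected number of points is finite.*

*(ii) If the polygons of an admissible sequence satisfy (3) with a common constant $A$, then the conclusion of (i) holds and $e_k\to0$ for every finite pattern $Y$. The marginal likelihood $E(\ell_k\mid\xi)$ converges to $E(\ell\mid\xi)$ uniformly on $\Xi$.*

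The exponent has a simple explanation. A bay of area $a$ receives noise of size $a^{1/2}$, which drains through a channel whose resistance can be as large as $a^{1-2\theta}$. The field in the bay then differs from the field outside by about $a^{3/2-2\theta}$. Small bays are harmless when this power is positive.

## 4. Resolving the coast can destroy the posterior

The approximation (2) is a proper model on every mesh. One might therefore expect a failure of Theorem 1 to affect only a thin strip along the shore. It can instead affect the whole window.

Take $\rho=1$, the square $Q=(0,1)\times(-1,0)$, and $0<\epsilon\le1$. For $k\ge1$ put
$$
J=4^k,\qquad q=2^{12J-k-1}.
$$
An *inlet of generation $k$* is a vertical stack of rectangles $R_{4J},\ldots,R_{5J}$ with aligned left sides, where $R_j$ has height $2^{-j}$ and width $\epsilon8^{-j}$. Its mouth is the base of $R_{4J}$. Attach $q$ such inlets, with disjoint closures, to the top of $Q$ inside the interval $(2^{-k},2^{1-k})$.

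Let $\Omega_k$ be the open polygon formed by $Q$ and generations $1,\ldots,k$, and let $\Omega=\bigcup_k\Omega_k$. This is a Jordan domain lying within distance $2^{-15}$ of the square.

**Theorem 2.** *The domains $\Omega_k$ and $\Omega$ satisfy (3) with $\theta=3/4$ and a common constant. If $\epsilon$ is small enough, depending only on $\Xi$, then the following hold.*

*(i) For every $\xi\in\Xi$, the process on $\Omega$ has infinitely many points almost surely.*

*(ii) Fix any finite pattern $Y\subset\Omega$ and a lower bound on the mesh angles. There are $h_k>0$ such that, for all such meshes on $\Omega_k$ with edges shorter than $h_k$,*
$$
E_k(\Lambda_k\mid Y)\to\infty,\qquad E_k\{\lambda_k(s)\mid Y\}\to0,
$$
*where the second limit is uniform on compact subsets of $\Omega$.*

Theorem 1 therefore holds for an exponent $\theta$ if and only if $\theta<3/4$. In Theorem 2 the fitted intensity vanishes even at the observed points. The prior makes it nearly certain that some inlets carry an enormous intensity. The data say otherwise, and there are too many inlets for the posterior to correct them one by one, so it lowers the whole sea.

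The proof of Theorem 1 uses the geometry only to bound the variance. Rescaling to constant variance, one of the remedies for boundary effects considered by Daon & Stadler (2018), therefore removes the obstruction. It changes the model but preserves sparsity.

**Corollary 1.** *Rescale $Z(s)$ at each location, and $z_j$ at each node, to have variance $\tau^{-2}$. Then $e_k\to0$ for every bounded domain, every admissible sequence and every finite pattern.*

## 5. Approximating the field on a conformal mesh

A mesh fitted to a rough coast spends many of its nodes tracing the shore. This can be avoided. Suppose that the complement of $\Omega$ in the Riemann sphere has finitely many components, none of them a single point. By Koebe's theorem there is a conformal map $\Phi$ from $\Omega$ onto a domain $D$ consisting of a disc with finitely many disjoint closed discs removed.

The map leaves $\mathcal E$ unchanged and carries area to a measure on $D$, which we still call $\mu$. The boundary is now smooth, and all the roughness has moved into $\mu$.

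Fix a coarse triangulation of $D$, obtained from a triangulated polygon by a bi-Lipschitz map that is $C^2$ on each closed triangle. Bisection and piecewise linearity refer to that polygon. For a triangle $T$ of diameter $h_T$, put
$$
k_T(y)=\frac{h_T^2}{h_T^2+\operatorname{dist}(y,T)^2}.
$$
Given an integer $m\ge3$, call $T$ *heavy* if $\int k_T\,d\mu>1/m$. Refine the heavy triangles by newest-vertex bisection, restore conformity, and repeat until none remains.

Now use (2) on this mesh, with weights $a_j=\mu(V_j)$, data points $\Phi(s_i)$ and field $Z_h(s)=\sum_jz_j\phi_j\{\Phi(s)\}$. The precision matrix is sparse and the likelihood keeps its Poisson form. The mesh depends on neither the data nor the hyperparameters. We assume that $\Phi$, $\mathsf M$ and $\mathsf K$ are evaluated exactly.

**Theorem 3.** *Let $\Omega$ be as above and satisfy (3) with $1/2\le\theta<3/4$. For all large $n$ there is an $m$ for which the mesh has at most $n$ nodes and*
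$$
e_h\le\begin{cases}Cn^{-1/2}(\log n)^{3/2},&\theta=1/2,\\ Cn^{-(3-4\theta)/(4\theta)},&1/2<\theta<3/4.\end{cases}
$$
*The same bound holds for the error in the marginal likelihood, uniformly on $\Xi$. If $\Omega$ is simply connected, $\Phi$ can be chosen so that $C$ depends only on $A$, $\theta$, $|\Omega|$, $N$, $\Xi$ and the bounds of $\rho$ on $\Omega$.*

*Conversely, for large $n$, any approximate posterior under which the field lies in an $n$-dimensional subspace of $L^2(\mu)$ has error at least $cn^{-1/2}$, where $c>0$ does not depend on the subspace.*

## 6. Examples

### 6.1. A tapering estuary

The cusp $\{(x,y):0<x<1,\ |y|<x^\gamma\}$, with $\gamma\ge1$, satisfies (3) with $\theta=\gamma/(1+\gamma)$ (Maz'ya, 2011). Theorems 1(i) and 3 therefore apply when $\gamma<3$. The inlets of §4 are truncated staircase versions of the case $\gamma=3$.

### 6.2. An ocean with fractal continents

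John domains satisfy (3) with $\theta=1/2$ and a constant controlled by the John constant (Bojarski, 1988). The Koch snowflake and its usual inscribed polygons are John domains with a common constant, so Theorem 1 shows that the original off-grid method converges there.

An ocean whose coast consists of finitely many disjoint quasicircles is also a John domain. Such a coast can have any dimension in $[1,2)$. Theorem 3 gives the same rate for all of them, and this rate is optimal up to the logarithm. For a simply connected sea the constant is also uniform: at fixed $A$ and area, it does not grow with the number of vertices in the digitized coast.

## 7. Discussion and future work

For the Neumann model, roughness of the coast is not itself an obstacle. The danger comes from long, narrow inlets. Our proof gives a diagnostic that needs no geometry: on any domain, an admissible sequence converges if the prior variances at the nodes stay bounded.

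The threshold is sharp for the classes defined by (3), but we do not claim that (3) is necessary for an individual window. Theorem 1 gives no rate, and we have not shown that the rate in Theorem 3 is optimal when $\theta>1/2$. The constant $A$ in Theorem 2 depends on $\Xi$, which leaves open a transition in $\tau$ for a fixed critical domain. Unbounded hyperparameter sets and the effect of computing $\Phi$ numerically also remain to be studied.

## Appendix

### A.1. Stability of the posterior

Positive constants $C$ and $c$ may change from line to line and are uniform over $\Xi$. For $v$ in the finite element space $S_h$, put $\Pi v=\sum_jv(x_j)1_{V_j}$, so that $\Lambda_h=\int_{\Omega_h}e^{\beta+\Pi Z_h}d\mu$. By shape regularity, the oscillation $\operatorname{osc}_Tv$ is comparable to $\|\nabla v\|_{L^2(T)}$. On the meshes of §2, also $\|\Pi v\|_{L^p}\le C\|v\|_{L^p}$ for $p=1,2$.

Couple the fields by taking the noise in (2) to have entries $W(1_{V_j})$. Then $Z_h(s)=\tau^{-1}W(G^h_s)$, where $\langle G_s^h,f\rangle=u_h(s)$ and $u_h\in S_h$ solves
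$$
\kappa^2\langle\Pi u_h,\Pi v\rangle+\mathcal E(u_h,v)=\langle f,\Pi v\rangle,\qquad v\in S_h.\tag{A1}
$$
With $u=Gf$, it follows that
$$
\operatorname{sd}\{Z(s)-Z_h(t)\}=\tau^{-1}\sup_{\|f\|\le1}|u(s)-u_h(t)|.\tag{A2}
$$

**Lemma A1.** *Suppose that $Y\subset\Omega_h$ and that, given $\xi$, the fields $Z$ and $Z_h$ are centred and jointly Gaussian with variances at most $B$. Put*
$$
\delta^2=|\Omega\setminus\Omega_h|+\sup_{\xi}E\Big[\sum_i\{Z(s_i)-Z_h(s_i)\}^2+\int_{\Omega_h}\{(Z-Z_h)^2+(Z-\Pi Z_h)^2\}\,d\mu\Big].
$$
*Then $e_h\le C\delta$, where $C$ depends only on $B$, $N$, $\Xi$ and $|\Omega|$. The same bound holds for the errors in the marginal likelihood and in the posterior mean of $\Lambda$. It holds for the posterior mean of $\lambda(s)$ after adding $\sup_\xi\operatorname{sd}\{Z(s)-Z_h(s)\}$ to $\delta$.*

*Proof.* Fix $\xi$. The inequality $|e^x-e^y|\le(e^x+e^y)|x-y|$, Gaussian moment bounds and Minkowski's inequality show that $\Lambda-\Lambda_h$ has $L^4$ norm at most $C\delta$. So does $\log\ell-\log\ell_h$.

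Since $\Lambda,\Lambda_h\ge0$, both likelihoods are dominated by log-normal variables with bounded moments. The same inequality then gives $E(\ell-\ell_h)^2\le C\delta^2$. By Jensen's inequality, $E\ell\ge\exp(E\log\ell)\ge c$, and likewise $E\ell_h\ge c$.

Finally, $EH(\xi,Z)^2\le C$ and $E\{H(\xi,Z)-H(\xi,Z_h)\}^2\le C\delta^2$. By the Cauchy–Schwarz inequality, the numerators in Bayes' formula differ by at most $C\delta$. Integrate over $\xi$ and divide. The argument for $\Lambda$ and $\lambda(s)$ is the same. □

### A.2. Potentials on rough domains

In this subsection the constants depend on the domain $U$ only through $A$, $\theta$ and bounds on $|U|$ and $\rho$. They depend on a mesh only through its smallest angle.

**Lemma A2.** *Let $U$ satisfy (3). Suppose that $g\in H^1(U)$ has median zero and*
$$
\int_{\{b<g<b+1\}}|\nabla g|^2\,ds\le C_0\qquad(b\in\mathbb R).\tag{A3}
$$
*Then $|\{|g|>t\}|$ is at most $Ct^{-1/(2\theta-1)}$ if $\theta>1/2$, and at most $Ce^{-ct}$ if $\theta=1/2$.*

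*Proof.* Put $p_j=|\{g>j\}|$ for $j\ge0$. The coarea formula, (3) and the Cauchy–Schwarz inequality give
$$
Ap_{j+1}^\theta\le\int_{\{j<g<j+1\}}|\nabla g|\,ds\le C(p_j-p_{j+1})^{1/2}.
$$
For $\theta=1/2$ this gives geometric decay.

For $\theta>1/2$ and $p_{j+1}>0$, it gives $p_{j+1}^{1-2\theta}-p_j^{1-2\theta}\ge c$. This follows from the mean value theorem if $p_j\le2p_{j+1}$, and from $p_j\le|U|$ otherwise. Sum over $j$, and repeat with $-g$. □

**Lemma A3.** *Let $U$ satisfy (3) with $\theta<1$. Let $S$ be a finite element space on $U$, or let $S=H^1(U)$ with $\Pi$ the identity. Write $\bar v$ for the mean of $\Pi v$. Suppose that $u\in S$ and $\mathcal E(u,v)=\langle F,\Pi v\rangle$ for all $v\in S$. Then $\|u-\bar u\|_\infty\le C\|F\|_\infty$. If $\theta<3/4$, then $\|u-\bar u\|_\infty\le C\|F\|$.*

*Proof.* Let $l(v)$ be a point evaluation in the finite element case, and an average against a bounded probability density otherwise. Condition (3) implies a Poincaré inequality, by Cheeger's argument. Hence there is a $g\in S$ with median zero such that
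$$
\mathcal E(g,v)=l(v)-\bar v,\qquad v\in S.
$$
Then $l(u)-\bar u=\langle F,\Pi g\rangle$, and $|\mathcal E(g,v)|\le2\|v\|_\infty$.

It suffices to prove (A3). Lemma A2 then bounds $g$ in $L^1$ when $\theta<1$, and in $L^2$ when $\theta<3/4$. If $S=H^1(U)$, (A3) follows by testing with $\min\{(g-b)_+,1\}$.

In the finite element case, let $o=\max_T\operatorname{osc}_Tg$, which we may assume is positive. For $t\ge o$ put $\varphi(y)=\arctan\{(y-b)/t\}$, and let $v$ be the nodal interpolant of $\varphi(g)$. Since $|\varphi''|\le\varphi'/t$, the function $\varphi'(g)$ varies by a factor of at most $e^{o/t}$ on each triangle. Comparing differences of nodal values gives
$$
|\nabla v-\varphi'(g)\nabla g|\le C(o/t)\,\varphi'(g)|\nabla g|.
$$
So there is a $K$, depending only on the smallest angle, such that for $t\ge Ko$,
$$
\tfrac12\int\varphi'(g)|\nabla g|^2ds\le\mathcal E(g,v)\le\pi,
\qquad\text{and hence}\qquad
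\int_{\{|g-b|\le t\}}|\nabla g|^2ds\le4\pi t.
$$
Take $t=Ko$, and let $b$ be a value of $g$ on a triangle of maximal oscillation. The last integral is then at least $co^2$, so $o\le C$. Taking $t=\max(1,Ko)$ and arbitrary $b$ now proves (A3). □

### A.3. Convergence below the threshold

**Lemma A4.** *For any bounded domain and any admissible sequence, $\|G_s^k-G_s\|\to0$ uniformly for $\xi\in\Xi$ and $s$ in compact subsets of $\Omega$.*

*Proof.* Let $\kappa_k\to\kappa$, let $\|f_k\|\le1$ with $f_k\to f$ weakly, and let $u_k$ solve (A1) with these data. It suffices to show that $u_k\to Gf$ locally uniformly. The lemma then follows by contradiction, using weak compactness of the unit ball and continuity of $G_s$ in $(s,\kappa)$.

*The weak limit.* Testing (A1) with $u_k$ bounds $\|\Pi u_k\|$ and $\|\nabla u_k\|$, so $\|u_k-\Pi u_k\|\to0$. Along a subsequence, the extensions by zero of $\Pi u_k$ and $\nabla u_k$ converge weakly to $u$ and $\nabla u$ for some $u\in H^1(\Omega)$.

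Given $v\in H^1(\Omega)$, let $v_k$ be its interpolant on $\Omega_k$ in the sense of Scott & Zhang (1990). On each triangle, $\|\nabla v_k\|_{L^2(T)}+h_T^{-1}\|v-v_k\|_{L^2(T)}$ is at most $C$ times the norm of $\nabla v$ on the triangles touching $T$. By local density of smooth functions, $\nabla v_k\to\nabla v$ in $L^2$ on compact sets. By the local bound, the contribution from outside a large compact set is uniformly small for large $k$. Thus the extensions by zero of $\nabla v_k$ and $\Pi v_k$ converge strongly to $\nabla v$ and $v$. Passing to the limit in (A1) gives (1), so $u=Gf$.

*Equicontinuity.* We have $\mathcal E(u_k,v)=\langle F_k,\Pi v\rangle$, where $F_k=f_k-\kappa_k^2\Pi u_k$ and $\|F_k\|\le2$. Fix $x$ with $B(x,r_0)\subset\Omega_k$, and take $k$ large. Write $B_r=B(x,r)$ and $w(r)=\int_{B_r}|\nabla u_k|^2$, and let $h_x$ be the diameter of a triangle containing $x$.

The local mesh size is comparable to a continuous piecewise linear function with bounded gradient. Hence there is a $K\ge2$ such that, for $h_x\le r\le r_0$, every triangle meeting $B_r$ lies in $B_{Kr}$.

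Suppose that $r\ge h_x$ and $r'=2K^2r\le r_0$. Let $b$ be the mean of $u_k$ on $B_{r'}\setminus B_r$. Let $\chi$ be a cut-off equal to one on $B_{Kr}$ and zero outside $B_{2Kr}$, with $|\nabla\chi|\le1/r$. Let $v$ be the nodal interpolant of $\chi(u_k-b)$.

On triangles meeting $B_r$ we have $v=u_k-b$. Every other triangle on which $v\ne0$ lies in the annulus, and there
$$
\|\nabla v\|_{L^2(T)}\le C\{\|\nabla u_k\|_{L^2(T)}+r^{-1}\|u_k-b\|_{L^2(T)}\}.
$$
By Poincaré's inequality, the energy of $v$ in the annulus is at most $C\{w(r')-w(r)\}$. Also $\|\Pi v\|\le Cr\|\nabla v\|\le Cr$. Testing with $v$ gives
$$
w(r)\le C\{w(r')-w(r)\}+Cr.
$$
Add $Cw(r)$ to both sides and iterate. This gives $w(r)\le Cr^{2\gamma}$ for $r\ge h_x$ and some $\gamma\in(0,1/2)$.

For $r$ below a small multiple of $h_x$, the triangles meeting $B_r$ have diameters comparable to $h_x$, and $\nabla u_k$ is constant on each. Hence $w(r)\le C(r/h_x)^2w(Kh_x)\le Cr^{2\gamma}$. Morrey's lemma now bounds the local Hölder norm of $u_k$ uniformly in $k$. The convergence is therefore locally uniform. □

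*Proof of Theorem 1 and Corollary 1.* A solution of (1) or (A1) satisfies the hypothesis of Lemma A3 with $F=f-\kappa^2\Pi u$, and $\kappa^2\|\Pi u\|\le\|f\|$. Hence $\|u\|_\infty\le C\|f\|$. This proves (i), and in case (ii) it shows that $\sup_{k,s}\|G_s^k\|<\infty$. By Lemma A4 the same bound holds for $\|G_s\|$.

Lemma A4 also shows that $Z_k(s)$ and $\Pi Z_k(s)$ converge to $Z(s)$ in mean square, uniformly over $\Xi$. By dominated convergence $\delta\to0$, and Lemma A1 completes the proof of the theorem.

For the corollary, the variances are at most $\tau^{-2}$ by construction. Pointwise convergence follows from Lemma A4, because $\|G_s\|$ is positive and continuous. Lemma A1 applies again. □

### A.4. Collapse at the threshold

*Proof of Theorem 2.* Let $U$ denote either $\Omega_k$ or $\Omega$, and let $G$, $Z$ and $\Lambda$ refer to the exact model on $U$. Constants may depend on $\epsilon$ unless stated otherwise, but not on $k$ or the choice of $U$.

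*Step 1: the isoperimetric inequality.* Replacing $E$ by its complement if necessary, assume $|E\cap Q|\le1/2$. The isoperimetric and trace inequalities in the square bound both $|E\cap Q|^{1/2}$ and the length of the trace of $E$ on its top side by $CP(E)$.

For an inlet $I$, let $p_I$ be the perimeter of $E$ in $I$ plus the length of the trace of $E\cap I$ on the mouth. Then $\sum_Ip_I\le CP(E)$.

A vertical segment from a point of $E\cap I$ down to the mouth either crosses the boundary of $E$ or ends in its trace. So the essential projection of $E\cap R_j$ on the horizontal axis has length at most $p_I$, and $|E\cap R_j|\le2^{-j}p_I$. A horizontal section of $R_j$ that meets $E$ either crosses its boundary or lies in $E$. So the projection on the vertical axis has length at most $p_I+\epsilon^{-1}8^j|E\cap R_j|\le2\epsilon^{-1}4^jp_I$. Therefore
$$
|E\cap I|\le\sum_j\min\big(\epsilon16^{-j},\,2\epsilon^{-1}4^jp_I^2\big)\le Cp_I^{4/3}.
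$$
By subadditivity of $a\mapsto a^{3/4}$, we obtain $|E|^{3/4}\le CP(E)$.

*Step 2: the potential of the tips.* The *tip* of an inlet of generation $k$ is the closed rectangle concentric with $R_{5J}$ that has half its side lengths. Let $f_I$ be the uniform probability density on the tip of $I$, and let $f$ be the average of these $q$ densities. We claim that
$$
\|Gf\|_\infty\le C2^k.\tag{A4}
$$

Let $v\in H^1(U)$. Scaling the two axes separately maps $R_j\cup R_{j+1}$ onto a fixed polygon and multiplies the energy by at most $\epsilon^{-1}4^j$. The means of $v$ over consecutive rectangles therefore differ by at most $C2^j\|\nabla v\|_{L^2(I)}$. Apply the trace inequality in the first rectangle and the Sobolev inequality in the last, with the same scaling. If $v_I$ is the mean of $v$ over the mouth, this gives
$$
\Big(\int|v-v_I|^{12/5}f_I\Big)^{5/12}\le C2^{5J}\|\nabla v\|_{L^2(I)}.
$$
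Now $2^{12J}/q=2^{k+1}$, and the mouths have total length $\epsilon2^{-k-1}$. Averaging over the inlets and using the $L^{12/5}$ trace inequality in $Q$ yields
$$
\int|v|^{12/5}f\le C2^k\|v\|_{H^1(U)}^{12/5}.
$$

Let $\phi$ be a bounded probability density, and put $g=G\phi\ge0$. Testing (1) with $1-(1+g)^{-1/6}$ gives $\int(1+g)^{-7/6}|\nabla g|^2\le6$. Also $\int g=\kappa^{-2}$. Thus $v=(1+g)^{5/12}$ is bounded in $H^1(U)$, and $\langle\phi,Gf\rangle=\langle g,f\rangle\le C2^k$. This proves (A4).

*Step 3: the posterior total is large.* Fix $\xi$ and suppose that $\operatorname{pr}(\Lambda<\infty)>0$. This holds on $\Omega_k$ by Theorem 1(i), since a polygon satisfies (3) with $\theta=1/2$ and some constant. Let $E_\pi$ denote posterior expectation given $\xi$. The measure $\nu(B)=E_\pi\int_B\lambda$ is finite, because $\Lambda e^{-\Lambda}\le1$.

For bounded $\psi$ in the domain of $L$, put $W_\psi=W(\tau L\psi)$ and $\|\psi\|_*=\tau\|L\psi\|$. For $H\ge0$, the Cameron–Martin formula gives
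$$
E_\pi H(Z)=E_\pi\Big[H(Z+\psi)\exp\Big\{\sum_i\psi(s_i)-\int(e^\psi-1)\lambda-W_\psi-\tfrac12\|\psi\|_*^2\Big\}\Big].\tag{A5}
$$
Take $H=1$ and replace $\psi$ by $t\psi$. By Jensen's inequality the expected exponent is nonpositive for all real $t$, and it vanishes at $t=0$. Its derivative there is zero, so
$$
E_\pi W_\psi=\sum_i\psi(s_i)-\int\psi\,d\nu.\tag{A6}
$$
Next take $H=\exp\langle Z,f_I\rangle$ in (A5). Jensen's inequality and (A6) give
$$
\log E_\pi e^{\langle Z,f_I\rangle}\ge E_\pi\langle Z,f_I\rangle+\langle\psi,f_I\rangle-\int(e^\psi-1-\psi)\,d\nu-\tfrac12\|\psi\|_*^2.\tag{A7}
$$

Choose $\psi$ to vanish outside $I$ and to depend only on height inside it. Let it rise smoothly by $J^{-1}\log q\le9$ across each of $R_{4J},\ldots,R_{5J-1}$, and be constant near the ends of each. Let it equal $\log q$ on $R_{5J}$.

Integration by parts along vertical lines shows that $\psi$ is in the domain of $L$, with $L\psi=\kappa^2\psi-\psi''$. We can arrange that $|\psi''|\le C4^j$ on $R_j$, which has area $\epsilon16^{-j}$. Hence $\|\psi\|_*^2\le C_1\epsilon J$, where $C_1$ depends only on $\Xi$. Fix $\epsilon\le\min(1,2/C_1)$. The right side of (A7) is then at least
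$$
E_\pi\langle Z,f_I\rangle+\log q-q\,\nu(I)-J.
$$

By Jensen's inequality, $\int f_I\,d\nu\ge e^\beta E_\pi e^{\langle Z,f_I\rangle}$. The tips have total area $a=q\epsilon16^{-5J}/4$. Averaging over the $q$ inlets and using concavity of the logarithm, we obtain
$$
\log\{\nu(U)/a\}\ge\beta+E_\pi\langle Z,f\rangle+\log q-\nu(U)-J.
$$
Apply (A6) to $\tau^{-2}G^2f$, which by (A4) lies between $0$ and $C2^k$. This gives $E_\pi\langle Z,f\rangle\ge-C2^k\nu(U)$. Also $\log(aq)\ge4J\log2-Ck$. Therefore
$$
\log\nu(U)+C2^k\nu(U)\ge4^k-Ck,
$$
so $\nu(U)\ge c2^k$ for all large $k$.

For $U=\Omega$ and $Y$ empty, this contradicts the finiteness of $\nu$. Thus $\Lambda=\infty$ almost surely, which proves (i). For $U=\Omega_k$, it shows that $E_\pi\Lambda\to\infty$ uniformly over $\Xi$.

*Step 4: the intensity vanishes.* Let $U=\Omega_k$, and let $s$ lie in a fixed compact subset of $\Omega$ containing $Y$. For large $k$, interior regularity bounds the prior variance on this set uniformly in $k$. Comparison with the Dirichlet Green function of a disc gives $G_s\ge c1_B$, where $B$ is a disc of fixed radius about $s$.

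Put $b=|B|/|U|$, and let $w$ have mean zero and solve $\mathcal E(w,v)=\langle1_B-b,v\rangle$. By Step 1 and Lemma A3, $\|w\|_\infty\le C$. With $\gamma=\kappa^2/b$, the chain rule gives $Le^{\gamma w}\le\gamma e^{\gamma w}1_B$ in the weak sense. By the maximum principle, $G1_B\ge ce^{\gamma w}\ge c$ throughout $U$.

The covariance $\psi=\tau^{-2}GG_s$ is therefore at least $c$ everywhere. It is bounded, because $U$ is a polygon. Since $W_\psi=Z(s)$, (A6) gives
$$
E_\pi Z(s)\le C-c\,\nu(U)\to-\infty.
$$

Let $\sigma^2$ be the prior variance of $Z(s)$. The Cameron–Martin formula gives
$$
\log E_\pi e^{tZ(s)}-t^2\sigma^2/2=\log E\ell(Z+t\psi)-\log E\ell(Z).
$$
The likelihood is log-concave in $Z$. So the right side is concave in $t$, by the theorem of Prékopa (1973) that marginals preserve log-concavity, applied to Riemann sums for $\Lambda$ and passed to the limit. Bounding it by its tangent at zero gives
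$$
E_\pi\lambda(s)\le\exp\{\beta+E_\pi Z(s)+\sigma^2/2\}\to0.
$$

Both limits are uniform over $\Xi$, so they persist after integrating over the posterior of $\xi$. Finally, apply Lemmas A1, A3 and A4 to each fixed polygon $\Omega_k$. They give an $h_k$ below which the approximate posterior means are within $1/k$ of the exact ones, on compact sets that increase to $\Omega$. This proves (ii). □

### A.5. The conformal approximation

We use three standard results.

(a) The mean-zero Neumann function $\Gamma$ of the Laplacian on the smooth domain $D$ satisfies $|\Gamma(x,y)|\le C(1+|\log|x-y||)$ and $|\nabla_x^j\Gamma(x,y)|\le C|x-y|^{-j}$ for $j=1,2$.

(b) With a suitable initial labelling, newest-vertex bisection preserves shape regularity. The total number of triangles created is at most a constant times the number marked, and none is more than one generation finer than the finest marked triangle (Binev et al., 2004; Stevenson, 2008).

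(c) On a shape-regular mesh of a polygon, the squared best error in the $H^1$ seminorm over continuous piecewise linear functions is at most a constant times the sum of the squared best errors on the separate triangles (Veeser, 2016).

*Proof of Theorem 3.* We work on $D$. By (3), functions of finite energy satisfy a Poincaré inequality in $L^2(\mu)$, so $\Phi$ identifies $H^1(\Omega)$ with $H^1(D)$. Put $\omega=\log m$ if $\theta=1/2$, and $\omega=m^{2\theta-1}$ otherwise.

*Step 1: small discs have small mass.* Since $\mu$ charges every open subset of $D$, there are $r_1,c>0$ such that $\mu\{D\setminus B(x,r_1)\}\ge c$ for all $x$.

When $D$ is the unit disc, these constants can be made uniform. Choose $\Phi$ so that the image of Euclidean area has its centre of mass at the origin (Szegő, 1954). Then $B(x,1/4)$ holds at most four fifths of that measure. For $|x|\ge1/2$ this follows from the centring, and for $|x|<1/2$ from subharmonicity of $|(\Phi^{-1})'|^2$. The constants in Steps 1–4 depend on the window only through $D$, $r_1$, $c$ and the quantities listed in the theorem.

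Truncations of $y\mapsto\log(1/|x-y|)$ satisfy (A3) with $C_0=2\pi$, and this property is conformally invariant. They are at most $\log(1/r_1)$ on a set of mass $c$, so Lemma A2 bounds their medians from above. A second use of the lemma gives, for $t\ge1$,
$$
\mu\{B(x,e^{-t})\}\le\begin{cases}Ce^{-ct},&\theta=1/2,\\ Ct^{-1/(2\theta-1)},&\theta>1/2.\end{cases}\tag{A8}
$$
Integrate the decreasing rearrangement of $\Gamma(x,\cdot)^2$, using (a), (A8) and $\theta<3/4$. Uniformly in $x$,
$$
\int\Gamma(x,\cdot)^2d\mu\le C,\qquad\int_E\Gamma(x,\cdot)^2d\mu\le C\omega^2/m\quad\text{if }\mu(E)\le2/m.\tag{A9}
$$

*Step 2: the size of the mesh.* By (A8), discs of radius $e^{-C\omega}$ have mass at most $1/(2m)$. Since $\log m\le C\omega$, no triangle of diameter below $e^{-C\omega}$ is heavy, after increasing $C$. The refinement therefore stops, and by (b) all diameters are at least $h_*=e^{-C\omega}$. Any non-overlapping family of such triangles satisfies
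$$
\sum_Tk_T(y)\le C\int_D\frac{dx}{h_*^2+|x-y|^2}\le C\omega.\tag{A10}
$$

The parent of a heavy triangle is heavy. Hence the non-heavy children of heavy triangles do not overlap, and they are at least as numerous as the heavy triangles. Each has $\int k_T\,d\mu\ge c/m$, because its kernel is comparable to that of its parent. By (A10) there are at most $Cm\omega$ heavy triangles. By (b), the mesh has at most $Cm\omega$ nodes.

*Step 3: approximation of potentials.* Let $\|f\|\le1$, $u=Gf$ and $F=f-\kappa^2u$. Then $\|F\|\le2$, $\int F\,d\mu=0$, and $u$ differs from $\int\Gamma(\cdot,y)F(y)\,d\mu(y)$ by a constant.

For a triangle $T$ of the mesh, put $E_T=\{y\in D:\operatorname{dist}(y,T)\le c_0h_T\}$. For small $c_0$, this set lies in the triangles touching $T$, so these sets have bounded overlap. Since $T$ is not heavy, $\mu(E_T)\le2/m$.

Let $u_1$ be the part of the potential that comes from $E_T$, and put $u_2=u-u_1$. By (A9) and Schur's test,
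$$
\|u_1\|_\infty\le C\omega m^{-1/2},\qquad
\|\nabla u_1\|^2=\int_{E_T}\!\int_{E_T}\Gamma(y,y')F(y)F(y')\,d\mu\,d\mu\le\frac{C\omega}m\int_{E_T}F^2d\mu.
$$
By (a) and the Cauchy–Schwarz inequality,
$$
h_T\sup_T|\nabla u_2|\le C\int k_T^{1/2}|F|\,d\mu\le Cm^{-1/2}.
$$
By Taylor's theorem, the squared best linear error for $u_2$ in the $H^1(T)$ seminorm is at most
$$
Ch_T^4\sup_T(|\nabla u_2|+|\nabla^2u_2|)^2\le C\Big(\int k_T|F|\,d\mu\Big)^2\le\frac Cm\int k_TF^2d\mu.
$$
Sum over $T$, using (A10) and (c). With $\eta=(\omega/m)^{1/2}$, we obtain a $w\in S_h$ such that, for every $T$,
$$
\|\nabla(u-w)\|\le C\eta,\qquad\|\nabla u\|_{L^2(T)}\le C\eta,\qquad\operatorname{osc}_Tu\le C\omega m^{-1/2}.\tag{A11}
$$
After adding a constant to $w$, Poincaré's inequality also gives $\|u-w\|\le C\eta$.

*Step 4: the discrete solution.* Since $\mu(T)\le1/m$, every $v\in S_h$ satisfies $\|v-\Pi v\|\le Cm^{-1/2}\|\nabla v\|$. In particular $\|u-\Pi w\|\le C\eta$. For $v=u_h-w$, equations (1) and (A1) give
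$$
\kappa^2\|\Pi v\|^2+\|\nabla v\|^2=\langle F,\Pi v-v\rangle+\kappa^2\langle u-\Pi w,\Pi v\rangle+\mathcal E(u-w,v).
$$
It follows that $\|u-u_h\|+\|\nabla(u-u_h)\|\le C\eta$. By (A11), $\operatorname{osc}_Tu_h\le C\|\nabla u_h\|_{L^2(T)}\le C\eta$.

Let $\zeta$ be the uniform probability distribution on $T$ minus $\mu/|\Omega|$. By (a) and (A9), $\iint\Gamma\,d\zeta\,d\zeta\le C\log(1/h_*)\le C\omega$. Hence $|\int(u-u_h)\,d\zeta|\le C\omega^{1/2}\eta$, and the mean of $u-u_h$ over $T$ is at most $C\omega m^{-1/2}$ in absolute value. With the oscillation bounds, this gives
$$
\|u-u_h\|_\infty+\|u-\Pi u_h\|_\infty\le C\omega m^{-1/2}.
$$

By (A2) and Theorem 1(i), Lemma A1 applies with $\Omega_h=\Omega$ and $\delta\le C\omega m^{-1/2}$. The stated rates follow on taking the largest $m$ for which the bound in Step 2 is at most $n$.

*Step 5: the lower bound.* The min–max principle, with test functions supported in a square inside $\Omega$, shows that the $j$th eigenvalue of $L$ is at most $Cj$. The $j$th largest eigenvalue of the covariance operator $\tau^{-2}G^2$ is thus at least $cj^{-2}$.

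Let $V$ be an $n$-dimensional subspace. By interlacing, the projection of $Z$ on $V^\perp$ has at least $n$ covariance eigenvalues above $cn^{-2}$. So $\operatorname{dist}(Z,V)^2$ stochastically dominates $cn^{-2}\chi_n^2$. For small $c'$, the prior probability that $\operatorname{dist}(Z,V)<c'n^{-1/2}$ therefore tends to zero, uniformly in $V$ and $\xi$.

The posterior has a square-integrable density with respect to the prior, so its probability of this event also tends to zero. The functional $H=\operatorname{dist}(\cdot,V)$ thus has exact posterior mean at least $cn^{-1/2}$, while its approximate posterior mean is zero. □
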